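# Worst-Case Batch Sizes for Batch Sampling in Dominance Constrained Budget Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies batch sampling for budget allocation models with multivariate stochastic dominance constraints. The method solves $B$ independent sample average approximations with $N$ scenarios each and averages the solutions. We consider $n$ sites and $m$ criteria, with misallocation functions that are bounded, convex and $\ell_1$-Lipschitz on the budget simplex. We ask how large $N$ must be for the average to violate no constraint by more than $\epsilon$. For large $n$, small $\epsilon$, $m\ge2$ and every $B$, we construct instances showing that $N$ must be at least of order
$$\frac1{\epsilon^{2}}\left[\ln n+\frac{n+\min\{\ln m,\;n\ln(1/\epsilon)\}}{B}\min\Big\{1,\frac nB\Big\}\right].$$
We prove an upper bound that matches within a constant when $\ln m\ge n\ln(1/\epsilon)$, and within $O((\log^*(1/\epsilon))^2)$ otherwise. In particular, batches of order $\epsilon^{-2}\ln n$ are necessary and, with enough batches, sufficient. If the guarantee must hold for every $m$ and $\epsilon<1/n$, batching lowers the total sample size from order $n\epsilon^{-2}\ln(1/\epsilon)$ to order $n\epsilon^{-2}\sqrt{\ln n\,\ln(1/\epsilon)}$, and no further. The lower bounds concern this method and are worst-case over the stated class of functions.

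**Key Words:** Resource Allocation, Stochastic Dominance, Sample Average Approximation, Batch Means, Sample Complexity

## 1 Introduction

A budget is often divided among sites whose needs are uncertain and are measured by several criteria. Hu, Homem-de-Mello and Mehrotra (2011) model this decision by minimizing a robust weighted misallocation, subject to stochastic dominance over given benchmarks. They solve the model by sample average approximation (SAA). For $n$ sites and $m$ criteria, their Theorem 1 approximates the feasible region within $\epsilon$ using a sample size with leading term $(m+n)\epsilon^{-2}\ln((m+n)/\epsilon)$.

Large samples are expensive in this model. In their experiments, tripling the sample size from 100 to 300 raises the solution time from 51 to 1374 seconds. Their Section 5.3 uses the Batch Sampling Method (BSM), which averages the solutions of several small sampled problems. Its use is supported there by numerical evidence. Applying their theorem to each batch gives a guarantee only if every batch is already large enough on its own. This leaves two questions: how small can the batches be, and can batching reduce the total number of scenarios?

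Several lines of work are related. Wang and Ahmed (2008) and Hu et al. (2012) analyze a single SAA with expected value or dominance constraints. Birge (2023) shows that averaging sub-sample solutions helps in several mean-risk problems, and leaves the choice of the number of batches open. Zhang et al. (2013) analyze averaging under smoothness and local strong convexity. Diao and Sen (2024) study a related way of combining replications in convex problems. Their bound on the expected error retains the dimension-dependent error of one replication. For a single convex SAA with a deterministic feasible region, Feldman (2016), Carmon et al. (2024) and Burla and Livni (2026) establish linear dependence on the dimension. These results do not determine the feasibility error of a batch mean under sampled constraints.

In this paper we answer both questions, in the worst case, for bounded convex $\ell_1$-Lipschitz misallocation functions on the simplex. Theorems 1 and 2 give the required batch size for every number of batches, up to an iterated logarithm. They agree within a constant when the number of criteria is unrestricted. The required size has a floor of order $\epsilon^{-2}\ln n$ that averaging cannot remove. The remaining term decreases like $1/B$ until there are about as many batches as sites, and like $1/B^2$ afterwards. This change of rate is what allows batching to save scenarios when there are very many criteria.

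We use several earlier ideas. Linearizing sampled convex functions at a fixed point appears in Guigues et al. (2017) and Carmon et al. (2024). Attaching independent noise to the points of a code is due to Feldman (2016). Encoding the sample in a linear term, so that a prescribed point becomes the unique optimum, follows Burla and Livni (2026). Our examples must also keep their violation after independent solutions are averaged, although convexity tends to reduce it. Our upper bounds add a chaining argument over linearizations and a reduction from many batches to $O(n)$ batches.

Section 2 defines the model and the method. Section 3 states the bounds, Section 4 discusses the number of batches, and Section 5 concludes. All proofs are in Appendix A.

## 2 Definitions and Models

### 2.1 The Budget Allocation Model

Let $A$ be a random scenario, and let $M(x,A)\in\mathbb R^m$ be the misallocation of a decision $x$ under the $m$ criteria. The weight region $\mathcal P$ is the convex hull of probability vectors $v^1,\dots,v^a\in\mathbb R^m$. The benchmarks are $y^1,\dots,y^q$, with $q\geq 1$, and $\iota\in[0,1/8]$ is a fixed tolerance. We assume the following throughout.

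**(A1)** $\mathcal X=\{x\in\mathbb R^n_+:\|x\|_1\le1\}$ with $n\ge2$, and all benchmarks belong to $\mathcal X$.

**(A2)** $\|M(x,A)\|_\infty\le1$ for all $x\in\mathcal X$.

**(A3)** Each $M_i(\cdot,A)$ is convex and 1-Lipschitz in the $\ell_1$ norm.

The semi-deviation $M_i(x,A)=\sum_j(A_{ij}-x_j)_+$ of Hu et al. (2011), where $A$ is a stochastic matrix, satisfies (A2) and (A3). Define
$$f^d(x):=E[{v^d}^TM(x,A)],$$
$$g^k(x,\eta,w):=E\big[(w^TM(x,A)-\eta)_+-(w^TM(y^k,A)-\eta)_+\big]-\iota .$$
Their model (3.3) minimizes $z$ over $u=(z,x)\in\mathcal U:=[-1,1]\times\mathcal X$, subject to
$$f^d(x)-z\le0,\qquad g^k(x,\eta,w)\le0\tag{2.1}$$
for all $d\le a$, $k\le q$, $\eta\in[-1,1]$ and $w\in\mathcal P$. Let $H(u)$ be the largest left-hand side in (2.1), and put
$$S^\epsilon:=\{u\in\mathcal U:H(u)\le\epsilon\}.$$

### 2.2 Batch Sampling

Draw $B$ independent batches of $N$ independent scenarios, and let $T:=BN$. Let $S_N^j$ be the feasible region of (2.1) when expectations are replaced by averages over batch $j$.

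A *solution rule* is a measurable map that takes a batch to a point of its sampled feasible region whenever that region is nonempty. BSM applies the same rule to every batch, obtains $u^j=(z^j,x^j)\in S^j_N$, and returns
$$\bar u=(\bar z,\bar x):=\frac1B\sum_{j=1}^Bu^j .$$
We say that BSM *fails* if all sampled regions are nonempty and $\bar u\notin S^\epsilon$. With one benchmark, the sampled regions are always nonempty.

The letters $C$ and $c$ denote positive absolute constants. The iterated logarithm $\log^*t$ is the number of applications of $\ln$ needed to bring $t$ to at most 1.

## 3 Analysis of Batch Sampling

For $0<\epsilon\le1/3$, define
$$\Gamma:=\min\{\ln m,\;n\ln(1/\epsilon)\},\qquad \mu:=\min\{1,n/B\},$$
$$N_m:=\frac1{\epsilon^2}\left[\ln n+\frac{\mu(n+\Gamma)}B\right].\tag{3.1}$$
Let $N_\infty$ be the same expression with $\Gamma=n\ln(1/\epsilon)$.

### 3.1 Averages of Sampled Feasible Regions

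We first bound the violation of every average of sampled feasible points. These points may be chosen after seeing all the batches. The proof is in Appendix A.1.

**Proposition 1** *Suppose (A1)–(A3) hold, $r\in(0,1)$ and $t\ge0$. Each of the following bounds holds with probability at least $1-e^{-t}$, simultaneously for all $u^1\in S_N^1,\dots,u^B\in S_N^B$:*
$$H(\bar u)\le C\left[r+\sqrt{\frac{\ln n}N}+\sqrt{\frac{n\ln(e/r)+t}{T}}\right],\tag{3.2}$$
$$H(\bar u)\le Cr+C\log^*(1/r)\left[\sqrt{\frac{\ln n}N}+\sqrt{\frac{n+\ln m+t}{T}}\right].\tag{3.3}$$

### 3.2 Sufficient Batch Sizes

Under a common solution rule, the solutions are independent and identically distributed. A half-space of very small probability is then unlikely to contain more than $O(n)$ of them. This gives the factor $\mu$ in the following theorem (see Appendix A.2).

**Theorem 1** *Suppose (A1)–(A3) hold and $0<\epsilon\le1/3$. For every $B\ge1$ and every solution rule, BSM fails with probability at most $e^{-n}$ if either*

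*(1) $N\ge CN_\infty$, or*

*(2) $N\ge C(\log^*(1/\epsilon))^2N_m$.*

Neither condition involves $a$ or $q$, and the first does not involve $m$. Theorem 1 concerns feasibility. To control the objective as well, it is enough that one good point remain feasible in each batch (see Appendix A.3).

**Proposition 2** *Suppose (A1)–(A3) hold, $0<\epsilon\le1/3$, $\beta\in(0,1)$ and $(z^\circ,x^\circ)\in S^{-\epsilon}$. If $N\ge C\epsilon^{-2}\ln(2mqB/\beta)$, then with probability at least $1-\beta$ every $S_N^j$ contains $(z^\circ,x^\circ)$.*

When both results apply and each batch is solved to optimality, $\bar u$ is $\epsilon$-feasible and $\max_df^d(\bar x)\le z^\circ+\epsilon$, with probability at least $1-\beta-e^{-n}$.

### 3.3 Necessary Batch Sizes

Our main result shows how little room Theorem 1 leaves. It is proved in Appendix A.4.

**Theorem 2** *There are absolute constants $c,\epsilon_0>0$ and $n_0$ with the following property. Let $n\ge n_0$, $m\ge2$, $0<\epsilon\le\epsilon_0$, $\iota\in[0,1/8]$, $B\ge1$ and $1\le N\le cN_m$. Then there is an instance satisfying (A1)–(A3), with one benchmark, finitely many scenarios and piecewise linear $M$, such that*

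*(1) every sampled problem of size $N$ has a unique optimal solution; and*

*(2) with probability at least $3/4$, the mean of the $B$ optimal solutions violates a dominance constraint by more than $\epsilon$.*

The instance depends on the parameters, including $B$ and $N$, and its weight region is the full simplex. Its misallocation function is constructed for the proof. We claim no such lower bound for the semi-deviation, or for methods other than BSM.

## 4 Discussion on the Number of Batches

Call $(B,N)$ *reliable for $m$* if BSM fails with probability at most $1/4$ for every solution rule and every instance of (A1)–(A3) with $n$ sites and $m$ criteria.

**Corollary 1** *Let $n\ge n_0$ and $\epsilon\le\epsilon_0$.*

*(1) For every $m\ge2$, the least $N$ that is reliable with some $B$ is $\Theta(\epsilon^{-2}\ln n)$. This order is attained with $B=\lceil n\sqrt{\ln(1/\epsilon)}\rceil$.*

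*(2) Among pairs that are reliable for all $m$, the least $N$ with $B=1$ is $\Theta(n\epsilon^{-2}\ln(1/\epsilon))$, while the least total $BN$ is*
$$\Theta\left(n\epsilon^{-2}\sqrt{\ln(1/\epsilon)\,\ln\min\{n,1/\epsilon\}}\right).$$

*(3) If $2\le m\le n^n$, every reliable pair has $BN\ge c\epsilon^{-2}(n+\Gamma)$. A single batch of size at least $C(\log^*(1/\epsilon))^2\epsilon^{-2}(n+\Gamma)$ is reliable.*

Part (1) describes the computational gain. The number of scenarios in each sampled problem need only grow logarithmically with the number of sites, whereas a single SAA needs linear growth.

Parts (2) and (3) address the question raised by Birge's experiments, for worst-case feasibility in this class. Batching can save the unbounded factor $\sqrt{\ln(1/\epsilon)/\ln n}$ in scenarios. With at most $n^n$ criteria, it saves at most a factor $O((\log^*(1/\epsilon))^2)$.

## 5 Conclusions

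We have determined the worst-case batch size for near-feasibility of BSM under (A1)–(A3), for large $n$ and small $\epsilon$. The answer is exact in order when the number of criteria is unrestricted. For a prescribed number of criteria, a factor $(\log^*(1/\epsilon))^2$ separates the bounds, and we do not know whether it can always be removed. The constants have not been optimized, so the results describe growth rates and do not prescribe sample sizes for a ten-site study.

## A Proofs

All distances are in the $\ell_1$ norm. A subset of a ball of radius $\varrho$ in $\mathbb R^d$ contains an $r$-net of size at most $(1+2\varrho/r)^d$. A convex 1-Lipschitz function has, at each point of its domain, a subgradient of $\ell_\infty$ norm at most 1. All linearizations use such subgradients, chosen measurably in $A$.

### A.1 Proof of Proposition 1

Call a random variable $Z$ *light* if $P(Z>t)\le(2n+2)e^{-Nt^2/100}$ for all $t\ge0$. With $\theta:=10\sqrt{\ln(2n+2)/N}$, a light variable satisfies
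$$P(Z>\theta+10t/\sqrt N)\le e^{-t^2},\qquad t\ge0.\tag{A.1}$$

**Lemma 1** *(1) The mean of $B$ independent light variables is at most $C(\sqrt{\ln n/N}+\sqrt{t/T})$ with probability at least $1-e^{-t}$.*

*(2) For each $u_0\in\mathcal U$ there is a deterministic affine 1-Lipschitz function $\ell_{u_0}\le H$ with $\ell_{u_0}(u_0)=H(u_0)$. Moreover, there are independent light variables $Z_1,\dots,Z_B$ such that $\ell_{u_0}\le Z_j$ on $S_N^j$.*

*Proof.* (1) Put $Y_j=\sqrt N(Z_j-\theta)_+/10$. By (A.1), $Ee^{Y_j^2/2}\le2$. Hence $P(\sum_jY_j^2>2(B+t))\le e^{-t}$. The claim follows from the Cauchy–Schwarz inequality.

(2) Take a constraint attaining $H(u_0)$. Its integrand is convex, 1-Lipschitz and bounded by 3 in absolute value. Linearize it at $u_0$. Since $\mathcal U$ has diameter 4, the linearization is bounded by 7 on $\mathcal U$. Let $\ell_{u_0}$ be its expectation and $\hat\ell_j$ its average over batch $j$.

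On $S_N^j$ we have $\hat\ell_j\le0$, so $\ell_{u_0}\le\ell_{u_0}-\hat\ell_j$. Let $Z_j$ be the maximum of this affine difference over the $2n+2$ vertices of $\mathcal U$. Hoeffding's inequality shows that $Z_j$ is light. □

**Proof of (3.2).** Take an $r$-net of $\mathcal U$ of size at most $(5/r)^{n+1}$. If $u_0$ is the net point nearest to $\bar u$, then
$$H(\bar u)\le\ell_{u_0}(\bar u)+2r=\frac1B\sum_j\ell_{u_0}(u^j)+2r.\tag{A.2}$$
Lemma 1 and a union bound over the net give (3.2).

**Proof of (3.3).** Let $A^{jl}$ be scenario $l$ of batch $j$. For a function $F(j,A)$, put
$$\hat{\mathsf P}F:=\frac1T\sum_{j,l}F(j,A^{jl}),\qquad \mathsf PF:=\frac1B\sum_jE[F(j,A)].$$
For a class $\mathcal F$, let $\mathcal R(\mathcal F):=E\sup_{F\in\mathcal F}|T^{-1}\sum_{j,l}\varepsilon_{jl}F(j,A^{jl})|$, where the $\varepsilon_{jl}$ are independent uniform signs. We use two standard results.

- Composing a class with a 1-Lipschitz function that vanishes at zero at most doubles $\mathcal R$ (Ledoux and Talagrand 1991, Theorem 4.12).
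- If $|F|\le4$ and $\mathsf PF^2\le v$ on $\mathcal F$, then with probability at least $1-e^{-s}$,
$$\sup_{F\in\mathcal F}|\hat{\mathsf P}F-\mathsf PF|\le C\left(\mathcal R(\mathcal F)+\sqrt{vs/T}+s/T\right).\tag{A.3}$$
This is Talagrand's inequality for independent variables (Massart 2000, Theorem 3), combined with symmetrization.

All classes below are separable in the supremum norm.

Let $\rho$ be the bracket in (3.3). Replacing $r$ by $\max\{r,\rho\}$, we may assume $\rho\le r$. We may also assume $r<1/e$, since $H\le3$.

*Step 1: Linearized classes.* For $y\in\mathcal X$, let $M^y(x,A)$ be the componentwise linearization of $M(\cdot,A)$ at $y$. Its components are bounded by 3, and componentwise
$$M(x,A)-2\|x-y\|_1\le M^y(x,A)\le M(x,A).\tag{A.4}$$
For $\vartheta=(w,\eta,x^1,\dots,x^B)\in\mathcal P\times[-1,1]\times\mathcal X^B$, define
$$F_{y,\vartheta}(j,A):=(w^TM^y(x^j,A)-\eta)_+\in[0,4].$$
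For fixed $y$, contraction bounds the complexity of $\{F_{y,\vartheta}\}_\vartheta$ by
$$\frac2{\sqrt T}+2E\max_{i\le m}\frac1B\sum_j\max_{x\in\{0,e_1,\dots,e_n\}}\Big|\frac1N\sum_l\varepsilon_{jl}M_i^y(x,A^{jl})\Big|.$$
For each $i$, the inner maxima are independent and light. Lemma 1(1), a union bound over $i$ and integration show that this expression is at most $C\rho$. For fixed $y,y'$, the classes $\{F_{y,\vartheta}-F_{y',\vartheta}\}_\vartheta$ and $\{|F_{y,\vartheta}-F_{y',\vartheta}|\}_\vartheta$ therefore also have complexity at most $C\rho$.

*Step 2: Scales.* Put $r_0=r$ and $r_{i+1}=1/\ln(1/r_i)$, stopping at the first index $I$ with $r_I\ge1/e$. Then $I+1=\log^*(1/r)$. For $i<I$,
$$\rho\le r_i=e^{-1/r_{i+1}}\le r_{i+1}^2,\qquad 1/r_{i+1}\ge I-i.$$
Let $\mathcal Y_i$ be an $r_i$-net of $\mathcal X$ of size at most $(3/r_i)^n$. Then $|\mathcal Y_i||\mathcal Y_{i+1}|\le e^{6n/r_{i+1}}$ and $|\mathcal Y_I|\le e^{3n}$.

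For each $i<I$ and $(y,y')\in\mathcal Y_i\times\mathcal Y_{i+1}$, apply (A.3) with
$$s=(10n+t)/r_{i+1}\le10T\rho^2/r_{i+1}.$$
Taking $v=16$ gives, for all $\vartheta$,
$$|(\hat{\mathsf P}-\mathsf P)F|\le C_1r_{i+1}\quad\text{for }F\in\{F_{y,\vartheta},\,F_{y',\vartheta},\,|F_{y,\vartheta}-F_{y',\vartheta}|\}.\tag{A.5}$$
Put $C_2=4+3C_1$. Taking $v=4C_2r_{i+1}$ on the corresponding subclass gives
$$|(\hat{\mathsf P}-\mathsf P)(F_{y,\vartheta}-F_{y',\vartheta})|\le C\rho\quad\text{whenever }\mathsf P|F_{y,\vartheta}-F_{y',\vartheta}|\le C_2r_{i+1}.\tag{A.6}$$
Finally, taking $s=4n+t$ gives
$$|(\hat{\mathsf P}-\mathsf P)F_{y,\vartheta}|\le C\rho\quad\text{for all }y\in\mathcal Y_I\text{ and all }\vartheta.\tag{A.7}$$
The probability that any of these bounds fails is at most $e^{-t}(4\sum_{k\ge1}e^{-4k}+e^{-n})\le e^{-t}$. Assume that they all hold.

*Step 3: Chaining.* Fix $\vartheta$, with mean allocation $\bar x$. Put
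$$F(j,A):=(w^TM(x^j,A)-\eta)_+,\qquad \gamma:=E(w^TM(\bar x,A)-\eta)_+.$$
Let $F_i=F_{y_i,\vartheta}$, where $y_i\in\mathcal Y_i$ is nearest to $\bar x$. By (A.4) and Jensen's inequality,
$$F_i\le F,\qquad \mathsf PF_i\ge\gamma-2r_i.$$

Suppose $\hat{\mathsf P}F\le\gamma$. By (A.5), the nonnegative functions $F-F_i$ and $F-F_{i+1}$ each have empirical mean at most $(2+C_1)r_{i+1}$. Another use of (A.5) gives $\mathsf P|F_i-F_{i+1}|\le C_2r_{i+1}$. Thus (A.6) applies at every level. Summing and using (A.7) yields $|(\hat{\mathsf P}-\mathsf P)F_0|\le C(I+1)\rho$. Hence
$$\gamma\le\hat{\mathsf P}F+2r+C(I+1)\rho.\tag{A.8}$$
This inequality is immediate if $\hat{\mathsf P}F>\gamma$.

If all $x^j$ equal one benchmark, then $0\le F-F_i\le2r_i$ pointwise. So (A.6) again applies at every level, and
$$\hat{\mathsf P}F\le\gamma+2r+C(I+1)\rho.\tag{A.9}$$

Now average any sampled dominance constraint over the batches. Apply (A.8) to its decision term and (A.9) to its benchmark term. For the constraint $f^d(x)\le z$, apply (A.8) with $w=v^d$ and $\eta=-1$. We obtain $H(\bar u)\le4r+C(I+1)\rho$. □

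### A.2 Proof of Theorem 1

We need the following form of the double sampling argument (see Haussler and Welzl 1987).

**Lemma 2** *Let $\mathcal H$ be a finite family of sets with VC dimension at most $D$, each of probability at most $p\le1/2$. For $i\ge2D$, the probability that some member contains all of $i$ independent sample points is at most $2(16ep)^{i/2}$.*

*Proof.* Draw $\lfloor i/(2p)\rfloor$ further points, for a total of $G\ge\max\{2i,\,i/(2p)\}$. By Markov's inequality, a set selected using the first $i$ points contains at most $i$ of the further points with probability at least $1/2$.

Condition on the $G$ points and permute them uniformly. By Sauer's lemma, $\mathcal H$ has at most $(eG/D)^D\le(2eG/i)^{i/2}$ traces on them. A trace of size at most $2i$ contains the first $i$ points with probability at most $(2i/G)^i$. The required probability is therefore at most $2(8ei/G)^{i/2}\le2(16ep)^{i/2}$. □

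Let $r$ be a sufficiently small constant multiple of $\epsilon$, and put $s=2n+4$. If $\ln m>n\ln(1/\epsilon)$, condition (2) implies condition (1). We may therefore use (3.2) under condition (1), and (3.3) with $\Gamma=\ln m$ under condition (2).

If $B\le s$, then $\mu\ge1/4$, and Proposition 1 with $t=n$ proves the theorem.

Suppose $B>s$. Take a finite $r$-net of $\mathcal U$. For $s\le i\le B$, put $t_i=\sqrt{9+2\ln(B/i)}$ and consider the sets
$$\{u:\ell_{u_0}(u)>\theta+10t_i/\sqrt N\},$$
where $u_0$ ranges over the net. Their VC dimension is at most $n+2$. Treat the output of an infeasible batch as an extra point outside all these sets. By Lemma 1(2) and (A.1), each set contains $u^j$ with probability at most $p_i=e^{-9}(i/B)^2$.

By Lemma 2, the probability that one of the sets contains $i$ batch solutions is at most
$$2(eB/i)^i(16ep_i)^{i/2}\le2e^{-i}.$$
Thus, except with probability $4e^{-s}$, the $i$th largest of $\ell_{u_0}(u^1),\dots,\ell_{u_0}(u^B)$ is at most $\theta+10t_i/\sqrt N$, for every net point and every $i\ge s$.

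Take $u_0$ nearest to $\bar u$. Let $J$ index the $s$ largest values, and let $\bar u_J$ be the mean of those solutions. We have $B^{-1}\sum_{i=s}^Bt_i\le\sqrt{11}$ and $\ell_{u_0}(\bar u_J)\le H(\bar u_J)$. So (A.2) gives
$$H(\bar u)\le2r+C\sqrt{\frac{\ln n}N}+\frac sBH(\bar u_J).\tag{A.10}$$

Apply Proposition 1 to every set of $s$ batches, with $t=s\ln(e^2B/s)$. The total exceptional probability is at most $\binom Bse^{-t}\le e^{-s}$. Since $(s/B)\sqrt{\ln(e^2B/s)}\le C$, substituting (3.2) in (A.10) gives
$$H(\bar u)\le C\left[r+\sqrt{\frac{\ln n}N}+\frac nB\sqrt{\frac{\ln(e/r)}N}\right].$$
Substituting (3.3) instead gives
$$H(\bar u)\le Cr+C\log^*(1/r)\left[\sqrt{\frac{\ln n}N}+\frac{\sqrt{n(n+\ln m)}}{B\sqrt N}\right].$$
These are at most $\epsilon$ under conditions (1) and (2), respectively. The failure probability is at most $5e^{-s}\le e^{-n}$. □

### A.3 Proof of Proposition 2

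Fix $x$ and one batch. By contraction and Hoeffding's inequality, the class $\{(w^TM(x,\cdot)-\eta)_+\}_{w,\eta}$ has Rademacher complexity at most $C\sqrt{\ln(2m)/N}$. By (A.3), all its sample means are within $\epsilon/2$ of their expectations, except with probability $\beta/((q+1)B)$. Take a union bound over the batches and over $x\in\{x^\circ,y^1,\dots,y^q\}$. On the resulting event, every sampled constraint at $(z^\circ,x^\circ)$ is within $\epsilon$ of its true value. □

### A.4 Proof of Theorem 2

We first give two lemmas and then apply them to three constructions. Throughout, $n$ is sufficiently large and $\epsilon$ is sufficiently small.

Let $\xi$ be uniform on $\{-1,1\}^K$, where $K$ will be chosen later. A hat denotes an average over one batch. Put
$$\sigma:=\min\{1,\sqrt{\ln K/N}\},\qquad\tau:=\sigma/40.$$

**Lemma 3** *If $K$ exceeds an absolute constant, then $E(\min_k\hat\xi_k+4\tau)_+\le\tau/100$. If also $\ln K\le N$, then $E(\max_k\hat\xi_k-2\sigma)_+\le\tau/100$.*

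*Proof.* Let $r=\min\{N,\lfloor(\ln K)/6\rfloor\}\ge N\sigma^2/12$. Split $N$ signs into $r$ groups of size at least $N/(2r)$. By the Paley–Zygmund inequality and symmetry, a sum of $b$ signs is at most $-\sqrt b/2$ with probability at least $3/32>e^{-3}$. If this occurs in every group, the overall mean is at most $-\sqrt{r/(8N)}\le-4\tau$. Hence $P(\hat\xi_k\le-4\tau)\ge K^{-1/2}$. Independence gives
$$E(\min_k\hat\xi_k+4\tau)_+\le E(\hat\xi_1+4\tau)_+\,(1-K^{-1/2})^{K-1}\le2\sigma e^{-(K-1)/\sqrt K}.$$
If $\ln K\le N$, Hoeffding's inequality bounds the second expectation by
$$K\int_{2\sigma}^\infty e^{-Nt^2/2}\,dt\le\frac{\sigma}{2K\ln K}.$$
Both bounds are at most $\tau/100$ for large $K$. □

A *design* consists of two objects:

- Functions $\phi_\alpha(v,\xi)$, $\alpha=1,\dots,m-1$, of $v\in\mathbb R^{n-1}$. For fixed $\xi$, each is a maximum of finitely many linear forms with coefficients in $[-1,1]$. A shorter list may be completed by repetition.
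- A rule that selects a probability vector $p\in\mathbb R^{n-1}$ from $\hat\xi$ and an independent seed, uniform on a finite set.

For a batch, write $h:=\max_\alpha\hat\phi_\alpha(p)$.

**Lemma 4** *Every design gives an instance of the kind required in Theorem 2 that satisfies its assertion (1). With each batch $j$ are associated a point $p^j$ selected as in the design, and numbers $\lambda_j\in[0,1]$ and $V_j$, such that for every $\alpha<m$,*
$$4g^1(\bar x,-1,e_\alpha)=\frac1B\sum_jV_j+E_\xi\,\phi_\alpha\Big(\frac1B\sum_j\lambda_jp^j,\xi\Big).\tag{A.11}$$
*For each batch there is a variable $\Delta$ with $E|\Delta|\le N^{-1/2}$ such that*
$$\tau-V\le\min\{1,\ (h+2\tau)_++|\Delta|\}.\tag{A.12}$$
*Moreover, $V\ge-|\Delta|$ if $h=0$, and $V=\tau$ if $h=-1$.*

*Proof.* **Scenarios.** Let $A=(\xi,\omega,\zeta)$ have independent components. Here $\omega$ is uniform on the seed set, viewed as a cyclic group, and $\zeta\in\{-1,1\}$ has mean $-\delta$, where $\delta:=4\iota+\tau<1$. The sum of the $\omega$'s in a batch is its seed. Thus $p$ and $h$ are functions of the empirical distribution $S$ of the batch.

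**The first $m-1$ criteria.** Write $x=(v,s)\in\mathbb R^{n-1}_+\times\mathbb R_+$. Take $y^1=0$, let $\mathcal P$ be the full simplex, and define
$$M_\alpha(x,A):=\frac14\Big[\Big(1-2\sum_iv_i\Big)\zeta+\phi_\alpha(2v,\xi)\Big],\qquad\alpha<m.$$
These functions satisfy (A2) and (A3). Put $\lambda=1$ if $h-\hat\zeta\le4\iota$, and $\lambda=4\iota/(h-\hat\zeta)$ otherwise.

**The last criterion.** Assign to the finitely many scenarios numbers $t(A)\in[1/4,1/2]$ that are linearly independent over $\mathbb Q$. Distinct empirical distributions $S$ then have distinct sample means $t_S$. Define
$$x_S:=(\lambda p/2,\ t_S)\in\mathcal X .$$
Choose $0<\kappa\le1/32$ with $4\kappa\le(t_S-t_{S'})^2$ for all distinct empirical distributions of size $N$. Set
$$\Phi(x):=\max\Big\{0,\ \max_S\big[t_Ss-t_S^2/2+\kappa\|x-x_S\|_1\big]\Big\},$$
$$M_m(x,A):=\tfrac12+\Phi(x)-t(A)s.$$
The choice of $\kappa$ gives $\Phi(0)=0$ and $\Phi(x_S)=t_S^2/2$. The function $M_m$ is convex, $1/2$-Lipschitz and equal to $1/2$ at zero. It therefore satisfies (A2) and (A3).

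**Uniqueness.** Under the empirical distribution $S$,
$$\hat M_m(x)\ge\tfrac12-t_S^2/2+\kappa\|x-x_S\|_1,$$
with equality at $x_S$. The value there is at least $3/8$, whereas
$$4M_\alpha(x_S,A)=(1-\lambda)\zeta+\lambda\phi_\alpha(p,\xi)\in[-1,1],\qquad\alpha<m.$$
So $x_S$ is the unique minimizer of $\max_i\hat M_i$ on $\mathcal X$. It is the unique sampled optimum once we show that it is feasible.

**Feasibility.** We have $M_m(x_S,A)=\frac12+t_S(t_S/2-t(A))\le\frac12$. Fix $w\in\mathcal P$ and put $\varpi=1-w_m$. Then
$$w^TM(x_S,A)\le w_m/2+\varpi X/4,\qquad w^TM(0,A)=w_m/2+\varpi\zeta/4,$$
where $X\in[-1,1]$ is a fixed convex combination of the $4M_\alpha(x_S,A)$, $\alpha<m$. In particular,
$$\hat X-\hat\zeta\le\lambda(h-\hat\zeta)\le4\iota.$$
The function $b\mapsto(w_m/2+\varpi b/4-\eta)_+$ lies below its chord on $[-1,1]$ and agrees with it at $\zeta=\pm1$. The chord has slope in $[0,1/4]$. The sample mean of this function at $X$ thus exceeds its sample mean at $\zeta$ by at most $\iota$. Every sampled dominance constraint holds.

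**Violation.** Put $V=\lambda\delta-4\iota$ and $\Delta=\hat\zeta+\delta$. Then $E|\Delta|\le N^{-1/2}$. At $\eta=-1$ the positive parts are affine, which gives (A.11).

If $h-\Delta\le-\tau$, then $\lambda=1$ and $V=\tau$. This includes $h=-1$, since then $h-\hat\zeta\le0$. Otherwise,
$$V=\lambda(\Delta-h)\ge-(h-\Delta)_+,$$
and so $\tau-V\le\tau+(h-\Delta)_+\le h-\Delta+2\tau$. Also $V\ge-4\iota\ge-1/2$ in both cases. The remaining claims follow. □

**A common criterion for failure.** In each design, a batch is declared *active* with probability $\pi$, according to its seed. Inactive batches have $h=0$. Some active batches are also declared *colliding*. Let $\chi_j$ and $\chi_j'$ be the indicators of these two properties. Lemma 4 gives
$$W_j:=(\tau\chi_j-V_j)_++2\tau\chi_j'\le\chi_j(h_j+2\tau)_++|\Delta_j|+2\tau\chi_j'.\tag{A.13}$$
We will verify three conditions.

**(C1)** $\pi\sigma\ge640\epsilon$, or equivalently $\pi\tau\ge16\epsilon$.

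**(C2)** $EW_j\le\pi\tau/32$.

**(C3)** With probability at least $7/8$, we have $\sum_j\chi_j\ge\pi B/2$, and for some $\alpha$ the last term of (A.11) is at least $-2\tau\sum_j\chi_j'/B$.

By (C2) and Markov's inequality, $B^{-1}\sum_jW_j<\pi\tau/4$ with probability at least $7/8$. With (C1) and (C3), this shows that with probability at least $3/4$ some $\alpha$ satisfies
$$4g^1(\bar x,-1,e_\alpha)\ge\frac1B\sum_j(\tau\chi_j-W_j)>\frac{\pi\tau}4\ge4\epsilon,$$
as required.

Put $\nu:=N\epsilon^2$, $c_1:=1/(2\cdot640^2)$ and $c_2:=1/(1024\cdot640^2)$. Let $k^*$ be the smallest index minimizing $\hat\xi_k$. In Cases 1 and 2, every batch is active and none is colliding.

**Case 1: $\nu\le c_1\ln n$.** Take $K=n-1$, the single function $\phi(v,\xi)=\sum_kv_k\xi_k$, and $p=e_{k^*}$. Since $\ln K\ge640^2\nu$, (C1) holds. Since $E_\xi\phi=0$, (C3) holds surely.

We may assume $\ln K\ge4000^2$. If $N\ge4000^2$, then $N^{-1/2}\le\tau/100$, so (A.13) and Lemma 3 give (C2). If $N<4000^2$, then $\tau=1/40$, and Lemma 4 gives
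$$EW_j\le P(h>-1)=(1-2^{-N})^{n-1}\le\tau/32$$
for large $n$.

In the remaining cases $\nu>c_1\ln n$, so we may assume $\nu\ge40$. Condition (C1) then implies
$$N^{-1/2}=\epsilon/\sqrt\nu\le\pi\tau/100.\tag{A.14}$$

**Case 2: $c_1\ln n<\nu\le c_2n/B$.** Put
$$d=\lfloor(n-1)/(8B)\rfloor\ge n/(16B),\qquad K=\lceil e^{d/64}\rceil.$$
Then $\ln K\ge640^2\nu$, which gives (C1).

Arrange $8Bd$ coordinates in $d$ rows of length $8B$. For each $k\le K$, choose one cell in every row, independently and uniformly. Let $p_k$ put mass $1/d$ on each chosen cell. Call $U\subseteq\{1,\dots,K\}$ *good* if, for every $k\le K$, at most $d/4$ cells of $p_k$ are used by members of $U\setminus\{k\}$. The empty set is good.

For a fixed $U$ with $|U|\le B$, Hoeffding's inequality bounds the probability that $U$ is not good by $Ke^{-d/32}\le1/8$. The indices $k_1^*,\dots,k_B^*$ do not depend on the cells. By Fubini's theorem, we can fix the cells so that the set of these indices is good with probability at least $7/8$.

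For good $U$, define a linear form $\psi_U$ as follows. A cell is *private* to $k\in U$ if $p_k$ uses it and no other member of $U$ does. Let $b_k\ge3/4$ be the fraction of private cells of $p_k$. Give these cells the coefficient
$$(\xi_k/2+1-b_k)/b_k\in[-1,1],$$
and give every coordinate that is not private the coefficient $-1$. Then
$$\psi_U(p_k,\xi)=\xi_k/2\quad(k\in U),\qquad\psi_U(p_k,\xi)\le\tfrac14-\tfrac34\le\xi_k/2\quad(k\notin U).$$

Take the single function $\phi=\max_{U\text{ good}}\psi_U$ and the rule $p=p_{k^*}$. Then $h\le\frac12\min_k\hat\xi_k$, so Lemma 3, (A.13) and (A.14) give (C2).

If the selected indices form a good set $U$, then $\phi\ge\psi_U$. The form $\psi_U$ has expectation zero at every nonnegative combination of the selected points. This proves (C3).

**Case 3: $\nu>c_1\ln n$ and $\nu>c_2n/B$.** Take $c\le\min\{c_1,c_2\}/3$. The hypothesis $N\le cN_m$ then implies
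$$\nu\le3c\mu\Gamma/B.\tag{A.15}$$

*Parameters.* Put
$$R=\min\Big\{200B,\Big\lfloor\frac{n-2}3\Big\rfloor\Big\},\qquad\pi=\frac R{200B},\qquad d=\Big\lfloor\frac{n-2}{3R}\Big\rfloor,$$
$$K=\lceil\exp(640^2\nu/\pi^2)\rceil,\qquad Q=\lceil\epsilon^{-1/8}\rceil\ge16.$$
We have $\pi\ge\mu/800$ and $dR\ge n/7$. By (A.15), for a sufficiently small absolute $c$,
$$R\ln(K+1)\le CB\nu/\mu\le\Gamma/224.$$
Consequently,
$$(K+1)^R\le m-1,\qquad K\le\epsilon^{-d/32}\le Q^{d/4}.\tag{A.16}$$

If $B>n$, (A.15) gives $1\le\nu\le\mu^2\ln(1/\epsilon)$. If $B\le n$, then $\mu=1$. In both cases $1/\pi\le C\sqrt{\ln(1/\epsilon)}$. For small $\epsilon$ it follows that
$$\frac{640\epsilon}\pi\le\sqrt{\frac{\ln K}N}\le C\epsilon\sqrt{\ln(1/\epsilon)}\le\frac1{6Q^2}.\tag{A.17}$$
Thus $\sigma=\sqrt{\ln K/N}$, and (C1) holds.

*Points.* There are $K$ words $\gamma_1,\dots,\gamma_K\in\{1/Q,\dots,1\}^d$ that pairwise differ in at least $d/2$ positions. Indeed, a Hamming ball of radius less than $d/2$ has at most $2^dQ^{d/2}$ words. Greedy selection therefore gives at least $(Q/4)^{d/2}\ge Q^{d/4}\ge K$ words.

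Use $R$ blocks of $d$ triples of coordinates, and one further coordinate with unit vector $p_0$. This requires $3dR+1\le n-1$ coordinates. Let $p_{b,k}$ be the probability vector supported on block $b$ whose $i$th triple is
$$\tfrac1d\big((1-t)^2,\ 2t(1-t),\ t^2\big),\qquad t=\gamma_k(i).$$
The identity
$$(t-t')^2=t'^2(1-t)^2-t'(1-t')\cdot2t(1-t)+(1-t')^2t^2$$
provides a linear form $D_k$ on a block, with coefficients in $[-1,1]$, such that
$$D_k(p_{b,l})=\frac1d\sum_i(\gamma_k(i)-\gamma_l(i))^2.$$
This value is zero if $l=k$, and at least $1/(2Q^2)\ge3\sigma$ otherwise.

*Functions.* Let $v_b$ be the restriction of $v$ to block $b$, and let $\mathbf 1^Tv_b$ be its mass. For each $\alpha\in\{0,1,\dots,K\}^R$, define
$$\phi_\alpha(v,\xi):=\frac12\sum_{b:\,\alpha_b\ne0}\big[\xi_{\alpha_b}\mathbf 1^Tv_b-D_{\alpha_b}(v_b)\big]-2\tau\sum_{b:\,\alpha_b=0}\mathbf 1^Tv_b.$$
These are linear forms with coefficients in $[-1,1]$. By (A.16), there are at most $m-1$ of them.

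*Rule.* The seed $b$ is uniform on $\{1,\dots,200B\}$. If $b>R$, the batch is inactive and selects $p_0$, so $h=0$. Otherwise it is active and selects $p_{b,k^*}$. An active batch is colliding if another batch has the same seed.

For an active batch,
$$h\le\max\Big\{\tfrac12\min_k\hat\xi_k,\ \tfrac12\big(\max_k\hat\xi_k-3\sigma\big),\ -2\tau\Big\}.$$
Therefore
$$(h+2\tau)_+\le\tfrac12(\min_k\hat\xi_k+4\tau)_++\tfrac12(\max_k\hat\xi_k-2\sigma)_+.$$
Also $E\chi_j'\le\pi/200$. By Lemma 3 and (A.14), each of the three terms on the right of (A.13) has expectation at most $\pi\tau/100$. This proves (C2).

For (C3), the inequality $\sum_j\chi_j\ge\pi B/2$ is certain if $\pi=1$. Otherwise $\pi B\ge n/800$, and Chebyshev's inequality gives it with probability at least $7/8$.

Finally, set $\alpha_b=k_j^*$ when batch $j$ is the only batch in block $b$, and set $\alpha_b=0$ for all other blocks. Then $E_\xi\phi_\alpha(p^j,\xi)=-2\tau\chi_j'$ for every $j$. Linearity and $0\le\lambda_j\le1$ complete the verification of (C3). □

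### A.5 Proof of Corollary 1

By Theorem 2, every pair reliable for $m\ge2$ has $N>cN_m$.

(1) We always have $N_m\ge\epsilon^{-2}\ln n$. For the stated $B$, we have $N_\infty\le C\epsilon^{-2}\ln n$, so Theorem 1(1) applies.

(2) The two theorems show that the least $N$ reliable for all $m$ is $\Theta(N_\infty)$. This gives the claim for $B=1$. In general, the least total with $B$ batches has order
$$\epsilon^{-2}\big[B\ln n+n\ln(1/\epsilon)\min\{1,n/B\}\big].$$
For $B\le n$ the bracket is at least $n\ln(1/\epsilon)$. For $B\ge n$ it is at least $2n\sqrt{\ln n\,\ln(1/\epsilon)}$. The smaller order is attained by $B=1$ if $\epsilon\ge1/n$, and by $B=\lceil n\sqrt{\ln(1/\epsilon)/\ln n}\rceil$ otherwise.

(3) If $B\le n$, then $\epsilon^2BN_m\ge n+\Gamma$. If $B>n$, then $\epsilon^2BN_m\ge n\ln n\ge(n+\Gamma)/2$, since $\Gamma\le n\ln n$. The upper bound is Theorem 1(2) with $B=1$. □
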